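\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Babble}{\textsc{Babble}}
\newcommand{\AdaGoal}{\textsc{AdaGoal}}
\newcommand{\GS}{\textbf{(GS)}}
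\newcommand{\PE}{\textbf{(PE)}}

\title{Greedy Multi-Goal Exploration:\\ Random Goals Are Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Practical methods for unsupervised goal-conditioned reinforcement learning pursue their goals greedily, while the methods with near-optimal guarantees pursue them optimistically. We determine what goal selection achieves without optimism. In a Markov decision process with $S$ states, $A$ actions and a reset, consider an agent that draws goal states uniformly at random and follows the greedy policy of its empirical model, with no bonus or confidence set. We prove that for every $\eps\in(0,1]$, after $\tO(L^3S^2A\eps^{-2})$ steps, its model yields an $\eps$-optimal policy for every goal set and cost function whose optimal cost is at most $L$. Up to logarithms this is minimax optimal among all algorithms, and there is no burn-in term. We also prove that no goal selection rule makes a greedy agent faster in the worst case, even if it has to learn only one known goal. Optimistic agents solve that problem $S$ times faster for small $\eps$. Our main tool is a stability argument that limits how much a plug-in value function can overfit adaptively collected data.
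\end{abstract}

\section{INTRODUCTION}

An agent that receives no reward can explore by setting goals for itself. Methods for unsupervised goal-conditioned reinforcement learning (GC-RL) repeat two steps, which \citet{T22} call goal selection \GS{} and policy execution \PE{}. The premise of the area is that pursuing goals is itself a way to explore, and that better goals give better exploration. This paper examines both claims.

\paragraph{Deep GC-RL.} Practical methods differ mainly in \GS{}. They draw goals uniformly \citep{K93,A17}, by rarity \citep{P20}, or by the disagreement of a value ensemble \citep{ZAP20}. Their \PE{} step is usually greedy: up to undirected action noise, the agent does what it currently believes is best for reaching the goal.

\paragraph{Theory of GC-RL.} The algorithms with the best guarantees use an optimistic \PE{} step \citep{LA12,T22,C22,C23}. In particular, \citet{T22} introduce multi-goal exploration (MGE), where the agent must learn to reach, $\eps$-optimally, every state within expected distance $L$. Their \AdaGoal{} scheme attains the optimal rate $\tO(L^3SA\eps^{-2})$ for $\eps\le 1/S$. It uses optimism in both steps, whereas its deep version keeps only the goal selection. Since optimism explores even when the goal never changes, these results do not tell us what the goals contribute.

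\paragraph{Objective.} We therefore ask:
\begin{center}
\emph{How efficiently can an agent explore when it pursues its goals greedily,\\ and how much does the choice of goals matter?}
\end{center}

\paragraph{Contributions.} We settle both questions for tabular problems, in the minimax sense and up to logarithms (Table~\ref{tab}).
\begin{itemize}
\item We show that greedy pursuit of \emph{uniformly random} goals is a minimax optimal reward-free exploration strategy. In $\tO(L^3S^2A\eps^{-2})$ steps it solves all shortest-path tasks of cost at most $L$, for every $\eps\in(0,1]$ (Theorem~\ref{thm:upper} and Lemma~\ref{lem:lb}). We make no coverage, mixing or communication assumption.
\item We show that a greedy agent needs $\Omega(L^3S^2A\eps^{-2})$ steps to learn a single known goal, \emph{whatever its goal selection rule} (Theorem~\ref{thm:lower}). Thus uniform sampling is a worst-case optimal curriculum for greedy agents, and the linear dependence on $S$ of \AdaGoal{} cannot be obtained from goal selection alone.
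\item We prove a decoupling inequality for plug-in value functions under adaptive sampling, in models with cycles (Lemma~\ref{lem:self}). It charges the planning horizon for overfitting, where the standard argument charges $S$. This is what removes the burn-in.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Agent & Single-state goals (MGE) & All goal sets and costs\\
\midrule
\AdaGoal{}, optimistic \PE{} & $\tO(L^3SA\eps^{-2}+L^3S^2A\eps^{-1})$ $^\dagger$ & --\\
Any algorithm & $\Omega(L^3SA\eps^{-2})$ $^\dagger$ & $\Omega(L^3S^2A\eps^{-2})$\\
Uniform \GS{}, greedy \PE{} & $\tO(L^3S^2A\eps^{-2})$ & $\tO(L^3S^2A\eps^{-2})$\\
Any \GS{}, greedy \PE{} & $\Omega(L^3S^2A\eps^{-2})$ & $\Omega(L^3S^2A\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Exploration steps. Entries marked $\dagger$ are from \citet{T22}. The others are proved here.}
\label{tab}
\end{table}

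\subsection{Additional Related Work}

\paragraph{Exploration without optimism.} Random action noise alone can be exponentially slow \citep{D22}. Closest to our question, \citet{X24} prove polynomial bounds for noisy greedy policies shared across sufficiently diverse tasks. \citet{AFK24} obtain polynomial bounds by optimizing a coverage objective in an estimated model. \citet{S23} show that a greedy learner succeeds when it is given data covering a good policy, because its own trajectories correct its overestimates. We use that principle too, but our agent must produce the covering data itself. It is well known that greedy play can neglect an underestimated bandit arm \citep[e.g.,][]{B23}. Our lower bound measures the cost of repairing this through goals.

\paragraph{Reward-free exploration.} \citet{J20} cover the state space by running an optimistic learner toward each state. We borrow their idea of paying for a net over value functions only once across all states. \citet{ZDJ21} obtain the optimal rate for stationary finite-horizon models with a staged optimistic method. See \citet{RC26} for recent finite-horizon results.

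\paragraph{Decoupling.} \citet{AKY20} separate a plug-in value function from the data when the sample counts are fixed in advance. \citet{Z24} handle adaptive counts by a union bound over the order in which counts double. Their argument needs separate data at each stage of a finite horizon. We combine their union bound with a dyadic decomposition from the theory of stable learning algorithms \citep{FV19,BKZ20}.

\section{MULTI-GOAL EXPLORATION WITH GREEDY AGENTS}

We consider a Markov decision process (MDP) with state space $\cS$ of size $S$, action space $\cA$ of size $A$ and initial state $s_0$. The pair $z=(s,a)$ has an unknown next-state distribution $p_z$. For a measure $q$ and a function $f$ on $\cS$, we write $qf=\sum_s q(s)f(s)$. We keep the standing assumption of \citet{T22}.

\begin{assumption}\label{as:reset}
A known reset action leads from every state to $s_0$.
\end{assumption}

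Fix a radius $L\ge1$. A \emph{task} $\theta=(G,c)$ consists of a nonempty goal set $G\subseteq\cS$ and a cost function $c:\cS\times\cA\to[1,L]$. Let $V^\pi_\theta(s)$ be the expected cost that a policy $\pi$ incurs from $s$ until it enters $G$, and let $V^\star_\theta=\inf_\pi V^\pi_\theta$. Policies may be randomized and history-dependent.

\begin{definition}[Exploration objectives]\label{def:pac}
Let $\Theta$ be a set of tasks. An algorithm is $(\eps,\delta,L)$-PAC for $\Theta$ with sample complexity $T$ if the following holds in every MDP satisfying Assumption~\ref{as:reset}, with probability at least $1-\delta$. It stops within $T$ steps and returns a set $\mathcal X\subseteq\Theta$ and policies $(\widehat\pi_\theta)_{\theta\in\mathcal X}$ such that
\[
\{\theta:V^\star_\theta(s_0)\le L\}\subseteq\mathcal X\subseteq\{\theta:V^\star_\theta(s_0)\le L+\eps\},\qquad
V^{\widehat\pi_\theta}_\theta(s_0)\le V^\star_\theta(s_0)+\eps\quad\forall\theta\in\mathcal X .
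\]
In \emph{MGE}, $\Theta$ consists of the unit-cost tasks with one goal state. In \emph{cost-free MGE}, it consists of all tasks.
\end{definition}

\paragraph{Cost-free lower bound.} The second objective is harder than the first by a factor $S$ when $\eps$ is small (proof in Appendix~\ref{app:lb}). Throughout, $C$ denotes absolute constants that may change from line to line.

\begin{lemma}\label{lem:lb}
Let $S\ge40$, $A\ge3$, $L\ge C\log S$, $\eps\in(0,1]$ and $\delta\le1/10$. Every algorithm that is $(\eps,\delta,L)$-PAC for cost-free MGE has sample complexity $\Omega(L^3S^2A\eps^{-2})$.
\end{lemma}

\paragraph{Greedy agents.} Given integers $m(z)\ge 0$, the \emph{empirical model} $\hp_z$ is the empirical law of the first $m(z)$ observed successors of $z$. If $m(z)=0$, it is the point mass at $s_0$, so an untried action is treated like a reset. For a goal $g$ and a discount $\gamma\in(0,1)$, let $F_g$ be the solution of
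\begin{equation}\label{eq:F}
F_g(g)=1,\qquad F_g(s)=\gamma\max_a\hp_{s,a}F_g\quad(s\ne g).
\end{equation}
Thus $F_g(s)$ is the largest value of $\E[\gamma^{\text{time to reach }g}]$ in the empirical model.

\begin{definition}[Greedy agent]\label{def:greedy}
A greedy agent with episode length $H$ acts in episodes of at most $H$ steps, separated by resets. Before each episode it chooses a goal $g$, a discount $\gamma$, and integers $m(z)\in[n(z)/2,n(z)]$, where $n(z)$ is the current count of $z$. These choices may be any randomized function of the history. During the episode it plays an action in $\arg\max_a\hp_{s,a}F_g$ at every $s\neq g$. Tie-breaking, the actions at $g$, the stopping rule and the output are unrestricted.

With \emph{noise rate} $\rho$, each action at a state $s\ne g$ is replaced by a uniform action with probability $\rho$. Unless stated otherwise, $\rho=0$.
\end{definition}

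\section{THE \textsc{Babble} APPROACH}

We call Algorithm~1 \Babble{}, after the practice of goal babbling in robotics \citep{R10}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: \Babble}\\[2pt]
\textbf{Input:} planning horizon $B\ge2$, number of episodes $K$.\\
Set $\gamma=1-1/B$ and $H=\lceil2B\ln(BK)\rceil$. For $k=1,\dots,K$:
\begin{enumerate}
\item[(i)] \textbf{Model.} Let $n_k(z)$ be the count of $z$ and $m_k(z)$ the largest power of two not exceeding it ($0$ if $n_k(z)=0$). Let $\hp^{\,k}$ be the resulting empirical model and $F_{k,g}$ the solution of \eqref{eq:F}.
\item[(ii)] \textbf{Goal selection.} Draw $g$ uniformly from $\cS$.
\item[(iii)] \textbf{Policy execution.} Run a stationary policy $\pi_{k,g}$ for $H$ steps, record the transitions, and reset. At $s\neq g$ the policy maximizes $\hp^{\,k}_{s,a}F_{k,g}$. At $g$ it minimizes
\[
(n_k(g,a)+1)\,\alpha_k(g,a),\qquad\text{where }\ \alpha_k(g,a)=1-\gamma\,\hp^{\,k}_{g,a}F_{k,g}.
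\]
\end{enumerate}
\textbf{Output:} the model $\hp=\hp^{\,K+1}$.
\end{minipage}}
\end{center}

\paragraph{$\Box$ \GS{} step.} Goals are drawn without looking at the data. They may be trivial, far away or unreachable.

\paragraph{$\Box$ \PE{} step.} The agent heads for the goal, tries an action there, and then heads back to the goal. This resembles the principle of returning before exploring \citep{E21}. Ties are broken by any rule that depends only on the past.

The goal does not prescribe an action at $g$ itself, so we share the effort evenly among the actions. The number $\alpha_k(g,a)\in[1/B,1]$ is the estimated discounted probability of not returning after playing $a$. Hence $n_k(g,a)\alpha_k(g,a)$ roughly measures how many successful episodes were spent on $a$. A similar ratio of value to count is used by \citet{Y26} to score goals. A uniformly random action works almost as well (Remark~\ref{rem:random}).

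\paragraph{$\Box$ Answering a task.} Given $\theta$, we compute its optimal value $\widehat V_\theta$ and an optimal stationary policy in $\hp$. We put $\theta$ in $\mathcal X$ if $\widehat V_\theta(s_0)\le L+\eps/2$. The returned policy is the \emph{restarted} version of the optimal one: whenever the cost of the current attempt reaches $B$, it resets and begins a new attempt. This adapts the resetting policies of \citet{T22}.

\section{SAMPLE COMPLEXITY GUARANTEES}

\paragraph{$\Box$ Guarantee for \Babble.} The notation $\tO$ hides powers of $\log(2LSA/(\eps\delta))$.

\begin{theorem}\label{thm:upper}
Let $L\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1)$. Run \Babble{} with
\[
B=\lceil12L\ln(1200L/\eps)\rceil,\qquad K=\big\lceil CL^2S^2A\eps^{-2}\ln^8(2LSA/(\eps\delta))\big\rceil .
\]
Then it is $(\eps,\delta,L)$-PAC for cost-free MGE, with sample complexity $\tO(L^3S^2A\eps^{-2})$.
\end{theorem}

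This matches Lemma~\ref{lem:lb}. The same analysis covers ordinary discounted rewards.

\begin{corollary}\label{cor:disc}
Let $\gamma=1-1/B$ with $B\ge2$, and let $\eps\in(0,1]$. After $\tO(B^3S^2A\eps^{-2})$ steps of \Babble{}, with probability at least $1-\delta$, the $\gamma$-discounted values at $s_0$ in $\hp$ and in $p$ differ by at most $\eps$, for all deterministic stationary policies and all rewards in $[0,1]$.
\end{corollary}

\begin{remark}\label{rem:random}
If the action at the goal is instead drawn uniformly, once per episode, the bound of Theorem~\ref{thm:upper} becomes $\tO(L^3S^2A\eps^{-2}+L^3S^2A^2\eps^{-1})$. This is still optimal for $\eps\le1/A$.
\end{remark}

\paragraph{$\Box$ No curriculum does better.} One might hope that a greedy agent with fewer tasks could choose its goals well and finish sooner. In the worst case it cannot.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,\delta_0>0$ with the following property. Let $S,L\ge4$, $A\ge3$, $\eps\in(0,1]$, $\delta\le\delta_0$ and $(L/\eps)^2\ge C\max\{H,\log S\}$. Every greedy agent with episode length $H$ that is $(\eps,\delta,L)$-PAC for MGE has sample complexity
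\[
\Omega(L^3S^2A\eps^{-2}).
\]
This holds even if the only required task is one known goal state. With any fixed noise rate $\rho\in[0,1]$, the sample complexity is $\Omega\big(L^3SA\eps^{-2}\min\{S,L\}/\log(LSA/\eps)\big)$.
\end{theorem}

\Babble{} is a greedy agent with $H=\tO(L)$. For episodes of this length, the condition of Theorem~\ref{thm:lower} holds once $L/\eps^2$ exceeds a polylogarithmic quantity. The minimax sample complexity of MGE for greedy agents is then $\widetilde\Theta(L^3S^2A\eps^{-2})$.

\paragraph{Comparison with existing bounds.} For constant $\eps$, Theorem~\ref{thm:upper} matches the bound of \AdaGoal{} while covering all goal sets and costs. For small $\eps$, \AdaGoal{} is $S$ times faster on MGE, and Theorem~\ref{thm:lower} shows that greedy execution cannot close this gap. The cost-free method of \citet{T21} needs $\tO(D^4S^2A\eps^{-2})$ steps for dense transitions, unit costs and diameter $D$, although it needs no reset and handles every starting state. The rate of \citet{ZDJ21}, rescaled to per-step rewards and counted in steps, has the same form as ours. What is new is that a greedy agent attains it. By comparison, the general bound of \citet[Theorem~1]{X24} is at least of order $S^4$ for a tabular class with one task per state.

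\section{ANALYSIS OVERVIEW}

The proof of Theorem~\ref{thm:upper} (Appendix~\ref{app:upper}) has four steps.

\paragraph{$\triangleright$ \emph{Key step \ding{172}: Greedy predictions are nearly kept.}} The model predicts how often $\pi_{k,g}$ will visit $g$. We show that the true number of visits is at least a constant fraction of this, up to an error charged to the pairs that the policy actually visits. The difficulty is that $F_{k,g}$ depends on all the data. A union bound over value functions would cost a factor $S$ and produce a burn-in of order $S^3$.

Instead we delete samples. Removing a fraction $2^{-j}$ of every row changes $F_{k,g}$ by at most $B2^{-j}$. Once the order of the model updates is fixed, the result is independent of the deleted samples, which can then be used to test it. The test has $2^j$ times fewer samples, but the function being tested is only of size $B2^{-j}$. Summing over $j$ costs a factor $\tO(B)$. Since $\eps\le1$, this factor is absorbed by the main term.

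\paragraph{$\triangleright$ \emph{Key step \ding{173}: The data cover every policy in the model.}} In $\hp^{\,k}$, no policy reaches $g$ better than $\pi_{k,g}$. So the counts grow, up to a factor $SA$, as if every policy were being run in the empirical model. The exceptions are states that the model rarely reaches, on average over $k$.

\paragraph{$\triangleright$ \emph{Key step \ding{174}: Averaging over past models.}} To compare $p$ with $\hp$ under a policy, we unroll the error in each intermediate model $\hp^{\,k}$ and average over $k$. Only occupancies in the empirical models appear, and step \ding{173} controls those. We never need the greedy policies to be nearly optimal during exploration.

\paragraph{$\triangleright$ \emph{Key step \ding{175}: Returning to shortest paths.}} Restarts turn the discounted error bound into a bound on the total cost.

\paragraph{Why greedy agents cannot be faster.} In the proof of Theorem~\ref{thm:lower} (Appendix~\ref{app:lower}), the agent is sent to a random site, where it pulls an arm that may lead to the target. A constant fraction of the arms look worse than a rival for a long time. While the goal is the target, the agent pulls the rival. While the goal is another site, it resets. So it can examine such an arm only by making that site its goal, and it then lands there once in about $S$ attempts.

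\section{CONSEQUENCES FOR DEEP GC-RL}

Our results support one half of the premise of GC-RL. Pursuing goals, with experience shared across them, is a complete exploration mechanism, and it is optimal when the agent must be ready for any task.

They also limit the other half. Rules based on rarity, learning progress or ensemble disagreement are all functions of the history. By Theorem~\ref{thm:lower}, none of them can give a greedy agent the guarantee of \AdaGoal{}. Recovering it requires a change outside Definition~\ref{def:greedy}, such as optimistic execution, goals that are sets of states, or switching goals within an episode.

These are worst-case statements about tabular models, and a curriculum can still help a great deal in a particular environment. For agents with action noise and $L\ll S$, we do not know the exact rate.

\appendix

\section{ANALYSIS OF \textsc{Babble}}\label{app:upper}

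\subsection{Notation and Concentration Tools}

Let $\iota=\lceil\log_2(8SAKH/\delta)\rceil$, and note that $B\le H\le CB\iota$. We draw in advance independent variables $Y_{z,1},Y_{z,2},\ldots\sim p_z$, and the $i$-th recorded play of $z$ leads to $Y_{z,i}$. We write $\one_y$ both for the point mass at $y$ and for its indicator function. Let $\nu_{k,g}(z)$ be the expected number of plays of $z$ when $\pi_{k,g}$ is run for $H$ steps from $s_0$ in the true MDP.

\begin{lemma}\label{lem:tools}
Let $X_1,X_2,\ldots\in[0,1]$ be i.i.d.\ with mean $\mu$ and variance $\sigma^2$. Let $\lambda\in(0,1]$ and $x\ge0$.
\begin{enumerate}
\item[(a)] $\P\big(\sup_{n\ge0}\{\lambda|\sum_{i\le n}(X_i-\mu)|-\lambda^2n\sigma^2\}>x\big)\le2e^{-x}$.
\item[(b)] For $n\ge2$, the variance $\widehat\sigma_n^2$ of the empirical law satisfies $\P(\sigma^2>4\widehat\sigma_n^2+8x/n)\le e^{-x}$.
\item[(c)] If $\xi_1,\dots,\xi_N$ are independent, $R\ge 1$, and $\P(\xi_i>y)\le Re^{-y}$ for all $y\ge0$, then $\P(\sum_i\xi_i>N\ln(4R)+2x)\le e^{-x}$.
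\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $\E e^{\pm\lambda(X_i-\mu)}\le e^{\lambda^2\sigma^2}$ and Ville's inequality. For (b), \citet[Theorem~10]{MP09} show that $\sigma\le\sqrt{n\widehat\sigma_n^2/(n-1)}+\sqrt{2x/(n-1)}$ with probability at least $1-e^{-x}$; square this. For (c), use $\E e^{\xi_i/2}\le2\sqrt R$ and Markov's inequality.
\end{proof}

\subsection{Proof of ``key step \ding{172}''}

\begin{lemma}\label{lem:self}
With probability at least $1-\delta/3$, there are numbers $\kappa_z\ge0$ with $\sum_z\kappa_z\le CBSA\iota^5$ such that for all $k\le K$ and $g\in\cS$, with $a=\pi_{k,g}(g)$,
\[
F_{k,g}(s_0)\le\tfrac32\,\alpha_k(g,a)\,\nu_{k,g}(g,a)+W_k(g),\qquad
W_k(g)=\sum_z\frac{\kappa_z\,\nu_{k,g}(z)}{n_k(z)+H}+\frac8K .
\]
The same holds for every other choice of the action $a$ at the goal.
\end{lemma}

\begin{proof}
\emph{1. Deleting samples.} A \emph{profile} is a map $m$ from pairs to $\{0,1,2,4,\ldots\}$. Given a profile, a goal and a set of indices $w\subseteq\mathbb N$, define the sub-probability measures
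\[
q^w_z=\frac1{m(z)}\sum_{i\le m(z),\ i\notin w}\one_{Y_{z,i}}\qquad(q_z^w=\one_{s_0}\text{ if }m(z)=0).
\]
Let $F^w$ solve \eqref{eq:F} with $q^w$ in place of $\hp$. It takes values in $[0,1]$ and decreases as $w$ grows. Define the \emph{classes}
\[
I_{j,r}=\{i>2^j:\ i\equiv r \bmod 2^j\}\subseteq I_{j-1,r}.
\]
A class of level $j$ contains at most a fraction $2^{-j}$ of $\{1,\dots,m(z)\}$. Since \eqref{eq:F} is a $\gamma$-contraction,
\begin{equation}\label{eq:stab}
0\le F^w-F^{w\cup I_{j,r}}\le B2^{-j}.
\end{equation}
Let $j_0$ be the least integer with $2^{j_0}\ge4B\iota$, and let $\lambda=1/(48\iota)$. All levels below lie in $[j_0,\iota]$. Let $\mathcal W$ be the family of unions of at most $\iota$ classes, so that $|\mathcal W|\le2^{\iota(\iota+1)}$. Define the increments
\[
f^{w,r}_{j_0}=F^{w\cup I_{j_0,r}},\qquad f_j^{w,r}=F^{w\cup I_{j,r}}-F^{w\cup I_{j-1,r}}\quad(j>j_0).
\]
By \eqref{eq:stab}, $f_j^{w,r}$ takes values in $[0,b_j]$, where $b_j=2^{j_0-j}$. For a fixed profile, it does not depend on any sample whose index is in $I_{j,r}$.

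\smallskip
\emph{2. The concentration event.} Each $m_k(z)$ increases at most $\iota$ times, from $0$ to $1$ or by doubling. So there is a word of length at most $SA\iota$, over the alphabet $\cS\times\cA$, whose prefixes encode all the profiles $m_1,\dots,m_K$. There are at most $e^{CSA\iota^2}$ such words.

Fix a word and a class $I_{j,r}$, and condition on all samples with indices outside this class. Consider the functions $f_j^{w,r}/b_j$ for all prefixes, all goals and all $w\in\mathcal W$. They are now fixed, and there are at most $e^{C\iota^2}$ of them. For each $z$, apply them to the samples $(Y_{z,i})_{i\in I_{j,r}}$, and let $\xi_{z,j,r}$ be the largest of the suprema in Lemma~\ref{lem:tools}(a). These variables are conditionally independent across $z$.

Apply Lemma~\ref{lem:tools}(c) with $x=CSA\iota^2$, and take a union bound over words and classes. With probability at least $1-\delta/3$, for every word, and hence for the realized one,
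\begin{equation}\label{eq:xi}
\sum_z\xi_{z,j,r}\le CSA\iota^2\qquad\text{for all }j,r.
\end{equation}
The rest of the proof is deterministic on this event. Fix $k$ and $g$, and write $m=m_k$, $\hp=\hp^{\,k}$ and $F=F_{k,g}=F^\emptyset$ until the end of the proof. For $w\in\mathcal W$ and $f=f_j^{w,r}$, the definition of $\xi$ gives
\begin{equation}\label{eq:conc}
\Big|\sum_{i\in I_{j,r},\ i\le m(z)}\big(f(Y_{z,i})-p_zf\big)\Big|\le\frac{\lambda\, m(z)}{b_j2^{j}}\Var_{p_z}(f)+\frac{b_j}{\lambda}\,\xi_{z,j,r}.
\end{equation}

\smallskip
\emph{3. Chaining within a row.} Suppose that $m(z)=2^l$ with $l\ge j_0$. For each $i\le m(z)$,
\[
F^w=\sum_{j=j_0}^lf_j^{w,i}+\big(F^w-F^{w\cup I_{l,i}}\big),
\]
and the last term lies in $[0,B/m(z)]$. Substitute this in the $i$-th term of
\[
(\hp_z-p_z)F^w=\frac1{m(z)}\sum_{i\le m(z)}\big(F^w(Y_{z,i})-p_zF^w\big).
\]
At level $j$, group the indices by their residue $r$ modulo $2^j$. The first index of a group contributes at most $b_j$, and the others are covered by \eqref{eq:conc}. Write $\E_r$ for the average over residues. Since $2^jb_j=2^{j_0}$, we obtain
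\begin{equation}\label{eq:row}
|(\hp_z-p_z)F^w|\le\sum_{j=j_0}^{\iota}\frac\lambda{b_j}\,\E_r\Var_{p_z}(f_j^{w,r})+\min\Big\{1,\frac{\kappa'_z}{m(z)}\Big\},
\end{equation}
where
\[
\kappa'_z=2^{j_0}\Big(1+\sum_{j=j_0}^\iota\big(1+\E_r\xi_{z,j,r}/\lambda\big)\Big).
\]
The minimum is valid because the left side of \eqref{eq:row} is at most $1$. For the same reason, \eqref{eq:row} also holds when $m(z)<2^{j_0}$. The numbers $\kappa'_z$ do not depend on $k$ or $g$, and \eqref{eq:xi} gives $\sum_z\kappa'_z\le CBSA\iota^5$.

\smallskip
\emph{4. Summing along the true trajectory.} Let $\pi=\pi_{k,g}$ and $\bar\gamma=1-1/(2B)$. Let $d(s)=\sum_{t\ge0}\bar\gamma^t\,\P(s_t=s)$ under $\pi$ in the true MDP. Write $\langle h\rangle=\sum_sd(s)h(s)$ and $(pf)(s)=p_{s,\pi(s)}f$, and use the same shorthand for the other kernels. For every $f$,
\begin{equation}\label{eq:flow}
\langle f-\bar\gamma\,pf\rangle=f(s_0).
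\end{equation}
Define the total error, drift and variance of $f$ by
\[
\cE(f)=\langle|\hp f-pf|\rangle,\qquad\cD(f)=\langle|f-\gamma\,pf|\rangle,\qquad\cV(f)=\langle p(f^2)-(pf)^2\rangle .
\]
If $f$ takes values in $[0,b]$, then \eqref{eq:flow} applied to $f^2$ gives
\[
\bar\gamma\,\cV(f)\le\langle f^2-\bar\gamma(pf)^2\rangle\le\langle f^2-(\gamma\,pf)^2\rangle\le2b\,\cD(f).
\]
Since $\bar\gamma\ge3/4$, it follows that
\begin{equation}\label{eq:var}
\cV(f)\le3b\,\cD(f).
\end{equation}

Let $Q=\langle F-\gamma\,pF\rangle$. By \eqref{eq:flow}, $Q=F(s_0)+\langle pF\rangle/(2B)$. Using \eqref{eq:flow} again and $F^w\le F$, we get
\[
F(s_0)\le Q,\qquad\langle F\rangle\le2BQ,\qquad\langle F^w-\gamma\,pF^w\rangle\le Q .
\]
Since $\pi$ is greedy, $F=\alpha\one_g+\gamma\,\hp F$ with $\alpha=\alpha_k(g,\pi(g))$. Hence
\begin{equation}\label{eq:Q}
Q\le\alpha\,d(g)+\cE(F).
\end{equation}

To bound $\cE(F)$, call $w$ a \emph{random deletion of order $t$} if it is a union of at most $t$ classes with fixed levels and independent uniform residues. Let $\cE_t$ be the largest value of $\E_w\cE(F^w)$ over such deletions. Then $\cE_0=\cE(F)$, and $\cE_t\le2B$ for all $t$.

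Because $F^w\ge\gamma\,q^wF^w$, we have
\[
(\gamma\,pF^w-F^w)_+\le|\hp F^w-pF^w|+\gamma(\hp-q^w)F.
\]
For $t\le\iota$, each index lies in $w$ with probability at most $\iota2^{-j_0}\le1/(4B)$. So the last term has expectation at most $\gamma\,\hp F/(4B)\le F/(4B)$. Using $|x|=x+2(-x)_+$, we obtain
\begin{equation}\label{eq:drift}
\E_w\cD(F^w)\le Q+2\cE_t+\frac{2\langle F\rangle}{4B}\le2(Q+\cE_t).
\end{equation}

Now let $w$ have order $t<\iota$ and let $r$ be uniform. Each increment $f_j^{w,r}$ is a function $F^{w'}$, or a difference of two, with $w'$ of order $t+1$. Since $\cD$ is a seminorm, \eqref{eq:var} and \eqref{eq:drift} give
\[
\E_{w,r}\cV(f_j^{w,r})\le12\,b_j(Q+\cE_{t+1}).
\]
Let $U=\sum_sd(s)\min\{1,\kappa'_{s,\pi(s)}/m(s,\pi(s))\}$. Summing \eqref{eq:row} against $d$ yields
\[
\cE_t\le12\lambda\iota\,(Q+\cE_{t+1})+U=\tfrac14(Q+\cE_{t+1})+U.
\]
Iterating $\iota$ times gives $\cE(F)\le Q/3+4U/3+2B4^{-\iota}$. Together with \eqref{eq:Q}, this shows that
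\[
F(s_0)\le Q\le\tfrac32\alpha\,d(g)+2U+1/K.
\]

\smallskip
\emph{5. Conclusion.} The times $t\ge H$ carry total mass $2B\bar\gamma^H\le2/K$ in $d$. So replacing $d$ by $\nu_{k,g}$ costs at most $7/K$. Since $m(z)\ge n_k(z)/2$,
\[
\min\{1,\kappa'_z/m(z)\}\le\frac{2\kappa'_z+H}{n_k(z)+H}.
\]
Take $\kappa_z=2(2\kappa'_z+H)$. We never used how $\pi(g)$ was chosen.
\end{proof}

\subsection{Proof of ``key step \ding{173}''}

Define $\phi_k(z)=\sum_g\nu_{k,g}(z)/(n_k(z)+H)$ and $\phi_k(s)=\sum_a\phi_k(s,a)$.

\begin{lemma}\label{lem:cover}
With probability at least $1-2\delta/3$, there are sets $X_1,\dots,X_K\subseteq\cS$ such that:
\begin{enumerate}
\item[(i)] $\sum_k\phi_k(s)\le CSA\iota$ for every $s$;
\item[(ii)] $\sum_k\sum_{g\notin X_k}F_{k,g}(s_0)\le CBS^2A\iota^6$;
\item[(iii)] if $g\in X_k$ and $\pi$ is a deterministic stationary policy, then $m_k(g,\pi(g))\ge2$, and the expected $\gamma$-discounted number of visits of $\pi$ to $g$ in $\hp^{\,k}$, from $s_0$, is at most $12\,\phi_k(g)\,m_k(g,\pi(g))$.
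\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z$ and let $x_k=(n_{k+1}(z)-n_k(z))/(n_k(z)+H)\in[0,1]$. Since the goal is uniform, the conditional mean of $x_k$ given the past is $\phi_k(z)/S$. Also
\[
\sum_kx_k\le2\sum_k\ln(1+x_k)\le2\ln(K+1).
\]
A variable $x\in[0,1]$ satisfies $\E e^{-x}\le e^{-\E x/2}$, so $\exp\sum_k(\phi_k(z)/(2S)-x_k)$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ we have $\sum_k\phi_k(z)\le CS\iota$ for all $z$. This gives (i). On the event of Lemma~\ref{lem:self}, it also gives
\begin{equation}\label{eq:waste}
\sum_k\sum_gW_k(g)=\sum_z\kappa_z\sum_k\phi_k(z)+8S\le CBS^2A\iota^6.
\end{equation}

Let $X_k$ be the set of states $g$ with $F_{k,g}(s_0)\ge2W_k(g)$ and $\min_an_k(g,a)\ge H$. Consider any $g$ that meets the first condition. Write $n_a,m_a,\alpha_a$ for the quantities at $(g,a)$ in episode $k$, and let $b=\pi_{k,g}(g)$. Lemma~\ref{lem:self} and the choice of $b$ give
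\[
F_{k,g}(s_0)\le3\phi_k(g)\,\alpha_b(n_b+H),\qquad\alpha_b(n_b+1)\le\alpha_a(n_a+1)\quad\text{for all }a.
\]
If some $n_a<H$, then $\alpha_b(n_b+H)\le2H$, so $F_{k,g}(s_0)\le6H\phi_k(g)$. Together with (i) and \eqref{eq:waste}, this proves (ii).

Otherwise $g\in X_k$, and $\alpha_b(n_b+H)\le2\alpha_a(n_a+1)\le4\alpha_am_a$ for all $a$. Let $\pi(g)=a$. By \eqref{eq:F},
\[
F_{k,g}(s)\ge\alpha_a\one_g(s)+\gamma\,\hp^{\,k}_{s,\pi(s)}F_{k,g}\qquad\text{for all }s.
\]
Unrolling this inequality bounds the discounted number of visits to $g$ by $F_{k,g}(s_0)/\alpha_a\le12\phi_k(g)m_a$. This is (iii).
\end{proof}

\subsection{Proof of ``key step \ding{174}''}

From now on, $\hp=\hp^{\,K+1}$ is the final model. Given a deterministic stationary policy $\pi$, we again write $(qf)(s)=q_{s,\pi(s)}f$.

\begin{lemma}\label{lem:pool}
Fix $\lambda\in(0,1]$. With probability at least $1-\delta/3$, for every $\pi$ and every $f\in[0,1]^{\cS}$ there are $\beta_s\ge0$ with $\sum_s\beta_s\le CS\iota$ and the following property. If $z=(s,\pi(s))$, $k\le K$, $m_k(z)\ge2$ and $q,q'\in\{p,\hp^{\,k},\hp\}$, then
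\[
|(q_z-q'_z)f|\le8\lambda\Var_{\hp^{\,k}_z}(f)+\frac{\beta_s}{\lambda\,m_k(z)}.
\]
\end{lemma}

\begin{proof}
Fix $\pi$ and $f$. For $z=(s,\pi(s))$, let $\sigma^2=\Var_{p_z}(f)$, and let $\hp_{z,n}$ be the empirical law of the first $n$ samples. Let $\beta'_s$ be the least nonnegative number such that, for all $2\le n\le KH$,
\[
|(\hp_{z,n}-p_z)f|\le\lambda\sigma^2+\frac{\beta'_s}{\lambda n},\qquad\sigma^2\le4\Var_{\hp_{z,n}}(f)+\frac{8\beta'_s}n .
\]
These variables are independent across $s$. By Lemma~\ref{lem:tools}(a,b), $\P(\beta'_s>x)\le(KH+2)e^{-x}$. Apply Lemma~\ref{lem:tools}(c), with a union bound over the $A^S$ policies and over the functions whose values are multiples of $1/(KH)$. This gives $\sum_s\beta'_s\le CS\iota$ for all of them.

Rounding a general $f$ to this grid changes each mean and variance by $O(1/(KH))$, so it changes each $\beta'_s$ by $O(1)$. The claim follows with $\beta_s=18\beta'_s$ from the triangle inequality and $m_{K+1}\ge m_k$.
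\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\eta\in(0,1]$ and $K\ge CS^2A\iota^6(\eta^{-2}+B\eta^{-1})$. With probability at least $1-\delta$, the following holds for all $\pi$, all $G\subseteq\cS$ and all $u,D\in[0,1]^{\cS}$. If $D=0$ on $G$, and outside $G$
\[
u\le\frac1B+\max\{pu,\hp u\},\qquad D\le|\hp u-pu|+\gamma\max\{pD,\hp D\},
\]
then $D(s_0)\le\eta$.
\end{lemma}

\begin{proof}
Work on the events of Lemmas~\ref{lem:cover} and~\ref{lem:pool}, with $\lambda=\eta/320$. Let $\beta_s$ be the sum of the numbers that Lemma~\ref{lem:pool} provides for $u$ and for $D$. They do not depend on $k$.

Fix $k$ and $s\in X_k\setminus G$. Write $P=\hp^{\,k}_{s,\pi(s)}$ and $m(s)=m_k(s,\pi(s))$, and let
\[
\Sigma=\Var_P(u)+\Var_P(D),\qquad v=8\lambda\Sigma+\frac{\beta_s}{\lambda\,m(s)}.
\]
The hypotheses give $D(s)\le\gamma PD+v$ and $u(s)\le\gamma Pu+2/B+v$. If $x,y\in[0,1]$, $t\ge0$ and $x\le y+t$, then $x^2\le y^2+2t$. Hence
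\[
D(s)^2+u(s)^2\le\gamma P(D^2+u^2)-\gamma\Sigma+4v+4/B.
\]
Let $\Psi=D+32\lambda(D^2+u^2)$. Since $1+128\lambda\le2$ and $\gamma\ge1/2$, the variance terms cancel:
\[
\Psi(s)\le\gamma P\Psi-16\lambda\Sigma+2v+\frac{128\lambda}B=\gamma P\Psi+\frac{2\beta_s}{\lambda\,m(s)}+\frac{128\lambda}B.
\]

Unroll this inequality under $\pi$ in $\hp^{\,k}$ until the state leaves $X_k\setminus G$. We have $\Psi\le32\lambda$ on $G$ and $\Psi\le3/2$ everywhere. The discounted probability of stopping at $g$ is at most $F_{k,g}(s_0)$. By Lemma~\ref{lem:cover}(iii),
\[
D(s_0)\le\Psi(s_0)\le160\lambda+\frac32\sum_{g\notin X_k}F_{k,g}(s_0)+\frac{24}\lambda\sum_s\beta_s\phi_k(s).
\]
The left side does not depend on $k$. Averaging over $k$ and using Lemma~\ref{lem:cover}(i,ii) gives
\[
D(s_0)\le\frac\eta2+\frac{CS^2A}K\Big(B\iota^6+\frac{\iota^2}\eta\Big)\le\eta.\qedhere
\]
\end{proof}

\subsection{Proof of ``key step \ding{175}''}

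Take $B$ as in Theorem~\ref{thm:upper} and $\eta=\eps/(100B)$. With $x=B/(6L)$ we have $e^x/x\ge e^{x/2}\ge1200L/\eps$, and therefore $2e^{-B/(6L)}\le\eta$.

\begin{lemma}\label{lem:ssp}
Assume the event of Lemma~\ref{lem:transfer}, and let $(q,q')$ be $(p,\hp)$ or $(\hp,p)$. Let $V$ be the optimal value of a task $(G,c)$ in $q$, and suppose that $V(s_0)\le2L$. Then the restarted version of an optimal stationary policy of $q$ has cost at most $V(s_0)+\eps/2$ in $q'$.
\end{lemma}

\begin{proof}
We may assume that $s_0\notin G$. Both models contain the exact reset, so $V\le3L$. As costs are positive, there is an optimal deterministic stationary policy $\pi$, and $V(s)=c(s,\pi(s))+(qV)(s)$ outside $G$ \citep{BT91}.

Let $u=1-V/(3L)$, so that $u\le qu$ outside $G$. Let $\err=|\hp u-pu|$. Let $D$ be the unique solution of $D=0$ on $G$ and $D=\min\{1,\err+\gamma\,q'D\}$ elsewhere. Lemma~\ref{lem:transfer} gives $D(s_0)\le\eta$.

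Run $\pi$ in $q'$ and let $J_t$ be the cost of its first $t$ steps. Let $\tau$ be the first time that $s_t\in G$, or $D(s_t)=1$, or $J_t\ge B$. Then $\tau\le B$, so $\gamma^\tau\ge1/4$. Before time $\tau$ we have $D=\err+\gamma\,q'D$. Hence
\[
\E\sum_{t<\tau}\err(s_t)+\P(D(s_\tau)=1)\le4\eta .
\]
Outside $G$ we have $q'V\le V-c+3L\,\err$, which gives $\E J_\tau\le V(s_0)+12L\eta$.

Next let $\Phi_t=e^{(J_t-B)/(6L)}(3L+V(s_t))$. Since $3L+V-c\le(3L+V)e^{-c/(6L)}$ and $c\le L$, the conditional expected increase of $\Phi$ at a time $t<\tau$ is at most $3Le^{1/6}\err(s_t)$. Thus
\[
\P(J_\tau\ge B)\le\frac{\E\Phi_\tau}{3L}\le2e^{-B/(6L)}+4e^{1/6}\eta\le6\eta.
\]

It follows that $\P(s_\tau\notin G)\le10\eta$. One attempt, including its reset, costs at most $B+2L\le2B$. So an attempt fails with probability at most $10\eta$, and its expected cost is at most $V(s_0)+22B\eta$. Attempts are i.i.d., so the total expected cost is at most
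\[
\frac{V(s_0)+22B\eta}{1-10\eta}\le V(s_0)+\frac\eps2.\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $\eps\le1$, the condition of Lemma~\ref{lem:transfer} holds when $K\ge CS^2AB^2\iota^6\eps^{-2}$. The stated $K$ satisfies this, and the number of steps is $K(H+1)=\tO(L^3S^2A\eps^{-2})$.

If $V^\star_\theta(s_0)\le2L$, Lemma~\ref{lem:ssp} with $q=p$ gives $\widehat V_\theta(s_0)\le V^\star_\theta(s_0)+\eps/2$. In particular, $\mathcal X$ contains every task with $V^\star_\theta(s_0)\le L$. If $\theta\in\mathcal X$, the lemma with $q=\hp$ gives
\[
V^\star_\theta(s_0)\le V^{\widehat\pi_\theta}_\theta(s_0)\le\widehat V_\theta(s_0)+\eps/2\le L+\eps\le2L.
\]
The first bound then applies and yields $V^{\widehat\pi_\theta}_\theta(s_0)\le V^\star_\theta(s_0)+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
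Let $V$ and $\widehat V$ be the discounted values of a policy in $p$ and $\hp$. Apply Lemma~\ref{lem:transfer} with $G=\emptyset$, $u=\widehat V/B$, $D=|\widehat V-V|/B$ and $\eta=\eps/B$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:random}]
Index $\nu$ and $W$ by goal pairs $(g,a)$, and let $\phi_k(z)$ sum over all goal pairs. Then $\sum_k\phi_k(z)\le CSA\iota$, and \eqref{eq:waste} gains a factor $A$. Given $\pi$, let $X_k$ be the set of $g$ with $F_{k,g}(s_0)\ge2W_k(g,\pi(g))$ and $n_k(g,\pi(g))\ge H$. Repeat the proof of Lemma~\ref{lem:cover} with $b=\pi(g)$ and with $\phi_k(g,\pi(g))$ in place of $\phi_k(g)$. It gives (i) and (iii) for this $\pi$, and (ii) with an extra factor $A$. So Lemma~\ref{lem:transfer} holds with $AB\eta^{-1}$ in place of $B\eta^{-1}$.
\end{proof}

\section{PROOFS OF THE LOWER BOUNDS}

Both constructions make samples expensive through a slow initial state, as in \citet{T22}. We stop every algorithm after $T$ steps, its claimed sample complexity.

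\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instances.} The states are $s_0$, a target $g^\star$, and $M=S-2$ \emph{sites}. Let $\ell=L/2-1$ and $A'=A-1$.
\begin{itemize}
\item At $s_0$, each non-reset action moves to a uniform site with probability $1/\ell$ and otherwise stays.
\item At site $i$, the non-reset actions are called \emph{arms}. Pulling arm $a$ leads to $g^\star$ with probability $\mu_{i,a}$ and otherwise to $s_0$.
\item At $g^\star$, every action leads to $s_0$.
\end{itemize}
Independently at each site, one uniformly chosen arm has mean $\frac12\pm\Delta$, with a uniform sign. The other arms have mean $\frac12$. We choose $\Delta\le 1/4$ below. The optimal time to reach $g^\star$ is $V^\star=(\ell+1)/\bar\mu\in[L/2,L]$, where $\bar\mu=\frac1M\sum_i\max_a\mu_{i,a}$.

\paragraph{A good policy identifies good arms.} Consider the action that the returned policy takes on its first arrival at a site. Its law, given that this site is $i$, can be computed without knowing the means. Draw a guess $\widehat a_i$ from this law, and call it \emph{wrong} if it is not a best arm. A wrong action costs at least $\Delta V^\star$ extra steps in expectation, and the first site is uniform. So a PAC agent satisfies
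\begin{equation}\label{eq:guess}
\frac1M\sum_i\P(\widehat a_i\text{ is wrong})\le\delta+\frac{2\eps}{L\Delta}.
\end{equation}

\paragraph{Exceptional pulls are rare.} Call a pull at site $i$ \emph{exceptional} if the current goal is $i$, or the action is due to noise, or some site is unreachable in the current model.

A pull that is not exceptional never selects an arm whose empirical success rate $x$ is positive and smaller than that of another arm at the site. To see this, note that such an arm has value $xF_g(g^\star)+(1-x)F_g(s_0)$. If $g=g^\star$, then $F_g(g^\star)>F_g(s_0)$ and the other arm is strictly better. Otherwise $F_g(g^\star)=\gamma F_g(s_0)<F_g(s_0)$, and the reset is strictly better.

The expected number of pulls of the first two kinds is at most $T(1/M+\rho)/\ell$. For the third kind, let $R_a$ be the number of plays of the non-reset action $a$ at $s_0$ needed to see every site. Then $\E R_a\le\ell M(1+\ln M)$. An episode with an unreachable site starts with $n(s_0,a)<2R_a$ for every such $a$. So these episodes contain at most $2\sum_aR_a+H$ non-reset plays at $s_0$ in total, and each leads to a site with probability $1/\ell$. The total number $N_{\rm exc}$ of exceptional pulls therefore satisfies
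\begin{equation}\label{eq:exc}
\E N_{\rm exc}\le\frac T\ell\Big(\frac1M+\rho\Big)+2A'M(1+\ln M)+H.
\end{equation}

\paragraph{Many arms need exceptional pulls.} Fix a site $i$, a large integer $n\ge H$, and a constant $c_1$ defined below. Consider the \emph{truncated run}, which halts with a wrong guess just before the number of exceptional pulls at $i$ would exceed $2c_1A'n$. Let $N_a$ be the number of pulls of arm $a$ at $i$ in this run. Let $\P_0$ be the law under which all arms at $i$ have mean $\frac12$, while the other sites follow the prior.

Let $Z_a(m)$ be the number of successes minus failures among the first $m$ pre-drawn outcomes of arm $a$. Call the arm
\begin{itemize}
\item \emph{fair} if $0\le Z_a(m)\le\sqrt n$ for all $m\in[n,3n]$;
\item \emph{steady} if it is fair and $Z_a(m)>-m/\sqrt n$ for all $m\ge3n$;
\item \emph{unlucky} if it is fair and $Z_a(m)<-m/\sqrt n$ for all $m\in[4n,16n]$.
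\end{itemize}
Under $\P_0$, Donsker's theorem gives an absolute constant $c_0>0$ such that the following holds for all large $n$. An arm is fair with probability at least $c_0$. Given its first $3n$ outcomes, a fair arm is unlucky with probability at least $c_0$. For the second claim, it suffices that the remaining walk $Z'(t)=Z_a(3n+t)-Z_a(3n)$ stays below $-17\sqrt n$ for $t\in[n,13n]$. Under the same conditioning, a fair arm is steady with probability at least $1-e^{-6}\ge1/2$. This follows from Ville's inequality for $\exp(-2Z'(t)/\sqrt n-2t/n)$.

The \emph{incumbent} is the first fair arm to complete $3n$ pulls, if there is one. Call an arm \emph{blocked} if it is unlucky and the incumbent is either steady or absent.

Condition on all randomness except the outcomes of the fair arms at $i$ after their first $3n$. This determines the incumbent, and the remaining outcomes are independent fair coins. So each fair arm other than the incumbent is blocked with conditional probability at least $c_0/2$. By splitting the arms into disjoint pairs, we see that the expected number of fair arms other than the incumbent is at least $\lfloor A'/2\rfloor c_0^2$. Hence the expected number of blocked arms is at least $c_1A'$, where $c_1=c_0^3/6$.

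When an arm has been pulled $N\ge3n$ times, the current model uses between $(N-H)/2\ge N/3$ and $N$ of its outcomes. Suppose that a blocked arm is pulled when its count lies in $[12n,16n)$. The incumbent then exists and is steady. The blocked arm has a positive empirical rate, which is smaller than that of the incumbent. So this pull is exceptional.

Each blocked arm that reaches $16n$ pulls thus uses $4n$ exceptional pulls. In the truncated run, at most $c_1A'/2$ arms can do so. Therefore
\begin{equation}\label{eq:few}
\frac1{A'}\sum_a\P_0(N_a<16n)\ge\frac{c_1}2.
\end{equation}

\paragraph{Change of measure.} Let $\P_{a,\pm}$ be the law under which arm $a$ at $i$ has mean $\frac12\pm\Delta$. The events $\{N_a<16n,\ \widehat a_i=a\}$ and $\{N_a<16n,\ \widehat a_i\ne a\}$ depend on this arm only through its first $16n$ outcomes. By Pinsker's inequality, their probabilities under $\P_{a,\pm}$ and $\P_0$ differ by at most $\sqrt{32n}\,\Delta$. The first event is an error under $\P_{a,-}$, and the second is an error under $\P_{a,+}$. By \eqref{eq:few}, the truncated run guesses wrongly with probability at least $c_1/4-\sqrt{32n}\,\Delta$ under the prior.

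Choose
\[
\delta_0=\frac{c_1}{32},\qquad\Delta=\frac{64\eps}{c_1L},\qquad n=\Big\lfloor\frac{c_1^2}{2048\Delta^2}\Big\rfloor .
\]
The error probability is then at least $c_1/8$. Average over $i$, use \eqref{eq:guess}, and bound the probability of truncation by Markov's inequality:
\[
\frac{c_1}8\le\frac{c_1}{16}+\frac{\E N_{\rm exc}}{2c_1A'nM}.
\]
So $\E N_{\rm exc}\ge c_1^2A'nM/8$. If the constant $C$ in the theorem is large enough, then $\Delta\le1/4$, $n$ is large, $n\ge H$, and the last two terms of \eqref{eq:exc} sum to at most $c_1^2A'nM/16$. We conclude that
\begin{equation}\label{eq:lbnoise}
T=\Omega\big(L^3SA\eps^{-2}\min\{S,1/\rho\}\big).
\end{equation}
For $\rho=0$ this is the first claim. Only the goal $g^\star$ was required.

\paragraph{Arbitrary noise rates.} Let $d=\min\{\lfloor L\rfloor,S-1\}\ge3$. Consider a chain $x_0=s_0,x_1,\dots,x_d$ with target $x_d$. At each $x_j$ with $j<d$, one action advances. All other actions lead to $s_0$.

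Reaching $x_{d-1}$ takes $d-1$ consecutive advances within one episode, and at most one of them starts at the current goal. So it happens within $T$ steps with probability at most $T(1-\rho/2)^{d-2}$.

Take two chains that differ only in the advancing action at $x_{d-1}$. No policy is $\eps$-optimal in both, since a wrong first action there costs $d$ extra steps. A PAC agent must therefore satisfy $T(1-\rho/2)^{d-2}\ge1-2\delta\ge1/2$, which gives $\rho\le2\ln(2T)/(d-2)$. Either $T\ge L^3S^2A\eps^{-2}$, or this bound on $\rho$ and \eqref{eq:lbnoise} give the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:lb}}\label{app:lb}

We adapt the construction of \citet{J20}. Let $h=\lfloor\log_2S\rfloor-2\le L/8$, $M=\lfloor S/4\rfloor\ge10$ and $\Delta=400\eps/L\le1/2$.

\paragraph{The instances.} At $s_0$, each non-reset action moves with probability $8/L$ to the root of a binary tree of depth $h$, and otherwise stays. Inside the tree, the non-reset actions choose a child deterministically, and both children are available. A \emph{pull} is a non-reset action at a leaf. Each pull $z$ leads to one of the states $\{\pm1,\dots,\pm M\}$, from which every action leads to $s_0$. One known pull $z_0$ has the uniform law. The other $R=2^h(A-1)-1=\Omega(SA)$ pulls have
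\[
p_z(\pm y)=\frac{1\pm\Delta\sigma_{z,y}}{2M},
\]
with independent uniform signs $\sigma_{z,y}$. Any remaining states are unreachable.

\paragraph{Good policies reveal the signs.} For $z\ne z_0$ and $v\in\{\pm1\}^M$, consider the task with $G=\{v_yy:1\le y\le M\}$. Give cost $L$ to the pulls other than $z$ and $z_0$, and cost $1$ to all other pairs. Using $z_0$ shows that its optimal cost satisfies $V^\star\le2(L/8+h)+3\le L$, and clearly $V^\star\ge L/8$.

Let $\Lambda(z')=c(z')+(1-p_{z'}(G))(1+V^\star)$. A policy whose first pull is $z_1$ has suboptimality at least $\E\Lambda(z_1)-\min\Lambda$, and the law of $z_1$ can be computed without knowing $\sigma$. We have
\[
p_z(G)=\frac12+\frac{\Delta\langle\sigma_z,v\rangle}{2M}.
\]
Suppose that $|\langle\sigma_z,v\rangle|\ge M/10$. Then $\Lambda$ is minimized by $z$ if the inner product is positive and by $z_0$ otherwise. Every other pull is worse by at least $\min\{\Delta L/160,L/2\}>2\eps$. So an $\eps$-optimal policy has $\P(z_1=z)>1/2$ exactly when $\langle\sigma_z,v\rangle>0$.

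Let $\widehat\sigma_z$ be any sign vector consistent, in this sense, with the returned policies for all $v$. On the success event, $\sigma_z$ is consistent. Suppose that the two vectors differ on a set $I$. Choose $v=\sigma_z$ on $I$, and choose $v$ outside $I$ so that $|\sum_{y\notin I}\sigma_{z,y}v_y|\le1$. Then $\langle\sigma_z,v\rangle\ge|I|-1$ and $\langle\widehat\sigma_z,v\rangle\le1-|I|$, which forces $|I|<M/10+1\le M/5$. The expected fraction of wrongly estimated signs is therefore at most $1/5+\delta\le0.3$.

\paragraph{The signs are costly to learn.} Let $N_z$ be the number of pulls of $z$. Then $\sum_z\E N_z\le8T/L$. Flipping $\sigma_{z,y}$ changes the law of the run by a Kullback--Leibler divergence of at most $3\Delta^2\,\E N_z/M$. By Assouad's argument, with the inequalities of Pinsker and Jensen, the expected fraction of wrong signs is at least
\[
\frac12-\frac12\sqrt{\frac{12\Delta^2T}{LMR}}.
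\]
Hence $T\ge LMR/(75\Delta^2)=\Omega(L^3S^2A\eps^{-2})$. \qed

\end{document}
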